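\documentclass[11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm,enumitem}
\usepackage[authoryear]{natbib}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\rmd}{\mathrm d}
\newcommand{\rme}{\mathrm e}
\newcommand{\rmi}{\mathrm i}
\newcommand{\bd}{\mathbf d}
\newcommand{\bx}{\mathbf x}
\newcommand{\bff}{\mathbf f}
\newcommand{\bA}{\mathbf A}
\newcommand{\bB}{\mathbf B}
\newcommand{\bG}{\mathbf G}
\newcommand{\bH}{\mathbf H}
\newcommand{\bI}{\mathbf I}
\newcommand{\bV}{\mathbf V}
\newcommand{\bW}{\mathbf W}
\newcommand{\bX}{\mathbf X}
\newcommand{\bY}{\mathbf Y}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\bGamma}{\mathbf\Gamma}
\newcommand{\bLambda}{\mathbf\Lambda}
\newcommand{\bSigma}{\mathbf\Sigma}
\newcommand{\bTheta}{\mathbf\Theta}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sinc}{sinc}
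\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\im}{Im}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{A short proof of the convergence of local Whittle estimators\\ with quasi-analytic wavelets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A multivariate long-memory time series is described at low frequencies by a vector of memory parameters and a complex long-run covariance matrix. Achard and Gannaz estimate both by a local Whittle procedure based on quasi-analytic wavelets, and their main theorem gives rates of convergence. We give a short and self-contained proof of these rates. The statistical part is one deterministic inequality, valid on the whole parameter space, which yields existence, consistency and the rate together. The wavelet part is one estimate, which shows that the wavelet is exponentially concentrated on a fixed band of positive frequencies. The theorem needs two corrections: its variance condition must refer to the normalized wavelet, and a complex father wavelet adds a bias term when the spectral regularity exceeds one. Counterexamples show that the printed statement fails on both points. The corrected statement is obtained under weaker conditions on the tuning parameters.
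\end{abstract}

\setlength{\parindent}{0pt}
\setlength{\parskip}{0.6\baselineskip}

\section{Introduction}

Simultaneous recordings, such as the signals of several brain regions, often display long memory together with a coupling that is not symmetric in time. Both features can be read from the spectral density near the origin, where the asymmetry appears as a phase. We work in the semiparametric model used for such data by \citet{AG24}.

Let $\bX=\{\bX(t),\,t\in\Z\}$ be a process in $\R^p$, stationary after differencing, with generalized spectral density $\bff$. We assume the following, where $\circ$ is the entrywise product and $\bff(-\lambda)=\overline{\bff(\lambda)}$.
\begin{enumerate}[label=(M-\arabic*),leftmargin=*]
\item\label{M1} For $0<\lambda<\pi$, $\bff(\lambda)=\bigl(\bLambda(\lambda)\bTheta^0\bLambda(\lambda)\bigr)\circ\bff^S(\lambda)$, with $\bLambda(\lambda)=\Diag(\lambda^{-d^0_1},\dots,\lambda^{-d^0_p})$, $\bd^0\in(-1/2,\infty)^p$ and $\bTheta^0$ Hermitian positive definite.
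\item\label{M2} For some $C_f,\beta>0$, $|f^S_{\ell,m}(\lambda)-1|\leq C_f\lambda^\beta$ for all $0<\lambda<\pi$ and all $\ell,m$.
\end{enumerate}
The parameters to be estimated are $\bd^0$ and $\bTheta^0$.

For a single series, the Fourier local Whittle estimator was analyzed by \citet{Rob95}, and its wavelet counterpart by \citet{MRT08}, on the basis of the filter estimates of \citet{MRT07}.

For several series with a prescribed phase, see \citet{Lob99} and \citet{Shi07} in the Fourier domain and \citet{AG16} for real wavelets. A free phase was treated with Fourier methods by \citet{Rob08} and \citet{BKP20}. \citet{AG24} treat it with the complex wavelets of \citet{Sel02}, which approach analyticity as an integer $L$ grows. Their main result (Theorem~7 in the version of August 2023) gives the rates of convergence of the estimators. Its proof integrates the analyticity bound of \citet{ACGR20} interval by interval, and then refers to \citet{AG16}. That paper, following \citet{MRT08}, goes through uniform bounds on weighted sums of scalograms, Oppenheim's inequality and preliminary consistency results before it reaches the rate. We know of no other proof.

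Our aim is to replace this chain by a direct argument. The covariances that the model assigns to successive scales are obtained by iterating one congruence. In a distance invariant under congruences, the error $u$ scales above the finest one is therefore at most $2u+1$ times the error at the two finest scales. With this observation, comparing the criterion at the estimator and at the true value gives the rate in one step (Lemma~\ref{lem:stab}). The tools are classical. The comparison is the basic inequality of M-estimation \citep{vdG00}, and the distance is that of \citet{Tho63}. Gaussian likelihoods are studied in logarithmic coordinates by \citet{Wie12} and \citet{FORW21}, and through bounds on their level sets by \citet{ZUR17}.

The theorem cannot be proved exactly as printed, for two reasons. First, the norm of the wavelet tends to zero exponentially in $L$, so the printed variance condition is too weak even for consistency. We impose it on the normalized wavelet, as \citet{MRT08} and \citet{AG16} do. Second, the complex father wavelet creates a bias which is missing from the printed rate when $\beta>1$. This bias disappears with the real father wavelet, and we cover both choices. Proposition~\ref{prop:counter} gives a counterexample for each point. The separate theorem of \citet{AG24} on asymptotic normality is not considered here.

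Section~\ref{sec:filters} presents the wavelets and Section~\ref{sec:cov} the covariance of the coefficients. Section~\ref{sec:est} contains the deterministic inequality and the convergence theorem. The proofs are in Appendices~\ref{app:filters} to~\ref{app:est}, and use no result from the papers cited above. Appendix~\ref{app:ex} deals with examples and is not needed for the theorem.

Throughout, $C$ and the constants in $O(\cdot)$ may depend on the model and on the number $M$ of vanishing moments, but not on $L$, on the scale or on the sample size $N$. We write $\|\cdot\|$ for the operator norm, $\preceq$ for the order on Hermitian matrices, $\hat\psi(\lambda)=\int\psi(t)\rme^{-\rmi\lambda t}\,\rmd t$, and $\sinc y=\sin(y)/y$.

\section{Wavelet transform of the process}
\label{sec:filters}

\subsection{Common-factor filters}

Let $M\geq2$ and $L\geq1$ be integers, and $\nu=2L+1$. Put
\[
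a(\lambda)=\rme^{-\rmi\lambda(M+L)/2}\cos^M(\lambda/2),\qquad
b(\lambda)=\cos^\nu(\lambda/4)+\rmi(-1)^{L+1}\sin^\nu(\lambda/4).
\]
The low-pass filters of the CFW-C$(M,L)$ family of \citet{AG24}, divided by $\sqrt2$, are
\[
h(\lambda)=a(\lambda)\,\rme^{\rmi\lambda/4}\,b(\lambda),\qquad g(\lambda)=a(\lambda)\,\rme^{-\rmi\lambda/4}\,\overline{b(\lambda)}.
\]
This closed form is due to \citet{ACGR20}. The father and mother wavelets of $h$ are given by
\[
\hat\varphi_h(\lambda)=\frac1{\sqrt2}\prod_{j\geq1}h(2^{-j}\lambda),\qquad
\hat\psi_h(\lambda)=\frac12\,\rme^{-\rmi\lambda/2}\,\overline{h(\lambda/2+\pi)}\prod_{j\geq2}h(2^{-j}\lambda),
\]
and $\varphi_g,\psi_g$ by the same formulas with $g$. These four functions are real and compactly supported (Appendix~\ref{app:filters}). The normalized complex wavelet is
\[
\psi=\kappa_L^{-1/2}(\psi_h+\rmi\psi_g),\qquad \kappa_L=\int_\R|\hat\psi_h+\rmi\hat\psi_g|^2 .
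\]
For the father wavelet we allow two choices, indexed by $\chi\in\{0,1\}$:
\[
\varphi=\varphi_h+\rmi\varphi_g\quad(\chi=1),\qquad\qquad\varphi=\sqrt2\,\varphi_h\quad(\chi=0).
\]
\citet{AG24} take $\chi=1$ and omit the factor $\kappa_L^{-1/2}$.

\subsection{Frequency localization}

Let $J=[2\pi/3,8\pi/3]$, $\theta=15/16$, $\omega(\lambda)=\min(|\lambda|,|\lambda|^{-1})^M$ and
\[
K(\delta)=\frac4{\kappa_L}\int_0^\infty\lambda^{-\delta}\,|\hat\psi_h(\lambda)|^2\,\rmd\lambda .
\]
The next lemma expresses vanishing moments, regularity and quasi-analyticity in a single bound.

\begin{lemma}\label{lem:psi}
For all $L\geq1$,
\begin{equation}\label{eq:band}
|\hat\psi(\lambda)|^2\leq C\,\theta^L\,\omega(\lambda)^2\qquad\text{for all }\lambda\in\R\setminus J.
\end{equation}
Moreover $K(\delta)=\int_\R|\lambda|^{-\delta}|\hat\psi(\lambda)|^2\,\rmd\lambda$. Uniformly in $L$, the functions $K$ and $1/K$ are bounded on compact subsets of $(1-2M,2M-1)$, and $K$ is Lipschitz on $[-M,M]$.
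\end{lemma}

\begin{lemma}\label{lem:phi}
For all $L\geq1$ and $\lambda\in\R$, we have $|\hat\varphi(\lambda)|\leq\sqrt2\,|\sinc(\lambda/2)|^M$ and
\[
|\hat\varphi(\lambda)|^2=\bigl(1+\chi\sin(\lambda/2)\bigr)\sinc^{2\nu}(\lambda/4)+O(\lambda^2)=1+\chi\lambda/2+O(L\lambda^2).
\]
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:filters}.

\section{Approximation of the wavelet covariance}
\label{sec:cov}

The coefficient at scale $j\geq0$ and position $k\in\Z$ is
\[
\bW_{j,k}=\int_\R\Bigl(\sum_{t\in\Z}\bX(t)\varphi(y-t)\Bigr)\,2^{-j/2}\,\overline{\psi(2^{-j}y-k)}\,\rmd y .
\]
The number of vanishing moments is subject to the same condition as in \citet{AG24}.
\begin{enumerate}[label=(C-\alph*),leftmargin=*]
\item\label{Ca} $M\geq2$ and $\beta+1-M<2d^0_\ell<M$ for all $\ell$.
\end{enumerate}
At most $M-1$ differences are then needed to make $\bX$ stationary. The generalized spectral density is understood in the usual sense: if $c$ is a finitely supported sequence with $\sum_tc(t)\rme^{\rmi t\lambda}=O(|\lambda|^M)$ at the origin, then $\bY=\sum_tc(t)\bX(t)$ is centered and
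\begin{equation}\label{eq:spectral}
\cov(\bY)=\E[\bY\bY^*]=\int_{-\pi}^{\pi}\Bigl|\sum_tc(t)\rme^{\rmi t\lambda}\Bigr|^2\,\bff(\lambda)\,\rmd\lambda .
\end{equation}

Set $\bGamma_j(\bd)=\Diag(2^{jd_1},\dots,2^{jd_p})$ and
\[
G^0_{\ell,m}=\Theta^0_{\ell,m}\,K(d^0_\ell+d^0_m),\qquad e_j=2^{-j\beta}+L\,2^{-2j}+\chi\,2^{-j}.
\]

\begin{proposition}\label{prop:cov}
Assume \ref{M1}, \ref{M2} and \ref{Ca}. For each $L\geq1$ there is a Hermitian matrix $\tilde\bG$ with $C^{-1}\Id\preceq\tilde\bG\preceq C\,\Id$ and $\|\tilde\bG-\bG^0\|\leq C\theta^L$ such that, for all $j\geq2$ and $k\in\Z$,
\[
\bigl\|\bGamma_j(\bd^0)^{-1}\cov(\bW_{j,k})\,\bGamma_j(\bd^0)^{-1}-\tilde\bG\bigr\|\leq C\,e_j .
\]
\end{proposition}

See Appendix~\ref{app:cov} for the proof. Since $\tilde\bG$ does not depend on $j$, the lack of analyticity causes no bias in the estimation of $\bd^0$.

\section{Estimation}
\label{sec:est}

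\subsection{Definition of the estimators}

From $\bX(1),\dots,\bX(N)$ one retains at scale $j$ a number
\[
n_j=\max\bigl\{0,\lfloor2^{-j}(N-2L-M-1)-L-M-1/2\rfloor\bigr\}
\]
of consecutive coefficients free of boundary effects. Let $\bI(j)=\sum_k\bW_{j,k}\bW_{j,k}^*$ be their scalogram. Choose scales $j_0<j_1$ with $n_{j_1}\geq1$, and put $n=\sum_{j=j_0}^{j_1}n_j$. For $\bG\succ0$ and $\bd\in\R^p$, the Whittle criterion is
\[
\mathcal L(\bG,\bd)=\frac1n\sum_{j=j_0}^{j_1}\Bigl[n_j\log\det\bigl(\bGamma_j(\bd)\bG\bGamma_j(\bd)\bigr)+\tr\bigl((\bGamma_j(\bd)\bG\bGamma_j(\bd))^{-1}\bI(j)\bigr)\Bigr].
\]
Define
\[
\hat\bG(\bd)=\frac1n\sum_{j=j_0}^{j_1}\bGamma_j(\bd)^{-1}\bI(j)\bGamma_j(\bd)^{-1},\qquad
R(\bd)=\log\det\hat\bG(\bd)+\frac{2\log2}{n}\sum_{j=j_0}^{j_1}jn_j\sum_{\ell=1}^pd_\ell .
\]
The estimators are a minimizer $\hat\bd$ of $R$ on $\R^p$, the matrix $\hat\bG=\hat\bG(\hat\bd)$, and $\hat\Theta_{\ell,m}=\hat G_{\ell,m}/K(\hat d_\ell+\hat d_m)$.

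Suppose that $\bI(j_0)\succ0$. Then $\mathcal L(\bG,\bd)-R(\bd)-p$ is the sum of $y-1-\log y\geq0$ over the eigenvalues $y$ of $\bG^{-1}\hat\bG(\bd)$. The pairs $(\hat\bG,\hat\bd)$ are thus exactly the minimizers of $\mathcal L$.

\textit{Remark.} Normalizing $\psi$ changes neither $\hat\bd$ nor $\hat\bTheta$. Without the normalization, $\hat\bG$ and $\bG^0$ are multiplied by $\kappa_L\leq C$, so the bounds below hold for them as well. We have also fixed three conventions. The sign of the exponent in $\bGamma_j$ is the one that leads to the function $R$ of \citet{AG24}. The conjugation of $\psi$ in $\bW_{j,k}$ is the one in the transfer function of their appendix; without it, $\bTheta^0$ is replaced by its conjugate. Finally, $\bTheta^0\succ0$ is implicit there, since $R\equiv-\infty$ if, for instance, $X_1=X_2$.

\subsection{A deterministic inequality}

For positive definite matrices, Thompson's distance is
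\[
\varrho(\bA,\bB)=\min\{r\geq0:\ \rme^{-r}\bB\preceq\bA\preceq\rme^{r}\bB\}=\|\log(\bB^{-1/2}\bA\bB^{-1/2})\|.
\]
The first expression shows that $\varrho$ is symmetric, satisfies the triangle inequality, and is unchanged when the same congruence is applied to both arguments.

\begin{lemma}\label{lem:stab}
Let $\Delta\geq1$, let $w_0,\dots,w_\Delta>0$ with $w_0\geq w_1$, and let $\bA_0,\dots,\bA_\Delta\succeq0$ and $\bG\succ0$ be $p\times p$ matrices. For $\bH\succ0$ and $\bx\in\R^p$ put
\[
Q(\bH,\bx)=\sum_{u=0}^\Delta w_u\bigl[\log\det\bSigma_u+\tr(\bSigma_u^{-1}\bA_u)\bigr],\qquad\bSigma_u=\bGamma_u(\bx)\bH\bGamma_u(\bx).
\]
Suppose that
\[
\eta:=8p\sum_{u=0}^\Delta(2u+1)\frac{w_u}{w_1}\,\varepsilon_u\leq2,\qquad\text{where }\varepsilon_u=\|\bG^{-1/2}\bA_u\bG^{-1/2}-\Id\|.
\]
Then $Q$ attains its minimum, and every $(\bH,\bx)$ with $Q(\bH,\bx)\leq Q(\bG,0)$ satisfies
\[
\varrho(\bH,\bG)\leq\eta\qquad\text{and}\qquad\max_\ell|x_\ell|\leq\eta/\log2 .
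\]
\end{lemma}

See Appendix~\ref{app:stab} for the proof. The matrices $\bA_u$ with small weights may be singular or far from $\bG$, so the coarsest scales need no separate treatment.

\subsection{Rates of convergence}

Let $L$, $j_0$ and $j_1$ depend on $N$. The fluctuations of the scalogram are measured by
\[
v_N=\max_{j_0\leq j\leq j_1}\ \max_{\ell,m}\ \frac{\E|I_{\ell,m}(j)-\E I_{\ell,m}(j)|^2}{n_j\,2^{2j(d^0_\ell+d^0_m)}} .
\]

\begin{theorem}\label{thm:main}
Assume \ref{M1}, \ref{M2} and \ref{Ca}. Suppose that $N^{-1}2^{j_0}L\to0$ and that
\[
r_N:=2^{-j_0\beta}+L\,2^{-2j_0}+\chi\,2^{-j_0}+(v_N2^{j_0}/N)^{1/2}\to0 .
\]
Then $R$ has a minimizer with probability tending to one, and for any choice of minimizer
\[
\hat\bd-\bd^0=O_\P(r_N).
\]
If in addition $j_0(v_N2^{j_0}/N)^{1/2}$ is bounded, then
\[
\hat\bG-\bG^0=O_\P(j_0r_N+\theta^L)\qquad\text{and}\qquad\hat\bTheta-\bTheta^0=O_\P(j_0r_N+\theta^L).
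\]
\end{theorem}

The theorem is proved in Appendix~\ref{app:main}. To recover the statement of \citet{AG24}, consider their variance condition, written for the normalized wavelet and only for the scales in use.

\textbf{Condition (C).} $\sup_Nv_N<\infty$.

Their assumptions on the tuning parameters are
\begin{equation}\label{eq:tuning}
\log(N)^2\bigl(2^{-j_0\beta}+N^{-1/2}2^{j_0/2}\bigr)\to0,\qquad 2^{-2j_0}L+N^{-1}2^{j_1}L+\log(N)^3L^{-M-1}\to0,
\end{equation}
their rate is
\[
s_N=L\,2^{-2j_0}+\log(N)L^{-M-1}+2^{-j_0\beta}+N^{-1/2}2^{j_0/2},
\]
and their final choice of parameters is
\begin{equation}\label{eq:choice}
2^{j_0}\asymp N^{1/(1+2\beta)},\qquad L\asymp N^{\beta/((1+2\beta)M)}.
\end{equation}

\begin{corollary}[Theorem 7 of \citealp{AG24}, corrected]\label{cor:AG}
Assume \ref{M1}, \ref{M2}, \ref{Ca}, Condition~(C) and \eqref{eq:tuning}. If $\chi=0$ or $\beta\leq1$, then
\[
\hat\bd-\bd^0=O_\P(s_N),\qquad\hat\bG-\bG^0=O_\P(\log(N)\,s_N),\qquad\hat\bTheta-\bTheta^0=O_\P(\log(N)\,s_N).
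\]
If $\chi=1$ and $\beta>1$, the same holds with $s_N+2^{-j_0}$ in place of $s_N$. Under \eqref{eq:choice},
\[
\hat\bd-\bd^0=O_\P(N^{-\beta/(1+2\beta)})
\]
for $\beta\leq1$ if $\chi=1$, and for $\beta\leq2M/(M+1)$ if $\chi=0$.
\end{corollary}

\begin{proof}
We have $j_0\leq\log_2N$ and $\theta^L\leq CL^{-M-1}$. Hence Theorem~\ref{thm:main} applies, and $r_N+\theta^L=O(s_N+\chi2^{-j_0})$. If $\beta\leq1$, then $2^{-j_0}\leq s_N$. Under \eqref{eq:choice}, $L\asymp2^{j_0\beta/M}$ and the last three terms of $s_N$ are $O(2^{-j_0\beta})$. So is the first one exactly when $\beta\leq2M/(M+1)$.
\end{proof}

The restriction $\beta\leq2M/(M+1)$ is not stated in \citet{AG24}, but beyond it their own bound $s_N$ exceeds $N^{-\beta/(1+2\beta)}$. Theorem~\ref{thm:main} offers a better choice, because it allows $L$ to stay fixed. With $L$ fixed, $2^{j_0}\asymp N^{1/(1+2\beta)}$ and Condition~(C), the estimator $\hat\bd$ has rate $N^{-\beta/(1+2\beta)}$ for every $\beta\leq2-\chi$.

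\subsection{Discussion of the assumptions}

Condition~(C) is restrictive when $L\to\infty$, because the wavelet becomes longer and neighboring coefficients become more correlated. For Gaussian processes we expect $v_N$ to grow like $\sqrt L$, and we prove the following weaker bound. This is why $v_N$ is kept explicit in Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:gauss}
Let $\bX$ be Gaussian and satisfy \ref{M1}, \ref{M2} and \ref{Ca}. If $j_0\geq2$ and $L\leq2^{2j_0}$, then $v_N\leq CL$.
\end{proposition}

Gaussian processes therefore satisfy Condition~(C) when $L$ is fixed. When $L$ is a large multiple of $\log N$, $2^{j_0}\asymp N^{1/(1+2\beta)}$ and $\beta\leq2-\chi$, all three estimators have rate $N^{-\beta/(1+2\beta)}$ up to logarithmic factors.

The printed variance condition bounds the ratio that defines $v_N$, over all scales, for the wavelet $\psi_h+\rmi\psi_g$. It only gives $v_N=O(\kappa_L^{-2})$. The next result shows that both corrections are needed.

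\begin{proposition}\label{prop:counter}
Let $p=1$, $\chi=1$, $j_1=j_0+1$, and choose $j_0$ and $L$ by \eqref{eq:choice}. In both cases below, \ref{M1}, \ref{M2}, \ref{Ca}, \eqref{eq:tuning} and the printed variance condition hold.
\begin{enumerate}[label=(\alph*)]
\item For $\beta=1/2$ and $M=2$, there is a stationary process for which $\hat d$ is not consistent.
\item Let $\beta>1$, let $M$ be large enough, and let $X$ be a Gaussian white noise. Then $d^0=0$ and $\P(\hat d\leq-2^{-j_0}/3)\to1$, whereas $s_N$ and $N^{-\beta/(1+2\beta)}$ are $o(2^{-j_0})$.
\end{enumerate}
The conclusion of (b) also holds for any white noise that satisfies Condition~(C).
\end{proposition}

Both propositions are proved in Appendix~\ref{app:ex}.

\section{Conclusion}

The rates of the local Whittle estimators with quasi-analytic wavelets follow from the band estimate~\eqref{eq:band}, Lemma~\ref{lem:stab} and Markov's inequality. The error due to imperfect analyticity is exponentially small in $L$ and does not affect the memory parameters. The coarsest scale $j_1$ may be any available scale above $j_0$. Since Lemma~\ref{lem:stab} involves no property of the filters, it applies equally to the real wavelet criteria of \citet{MRT08} and \citet{AG16}.

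\appendix

\section{Properties of the filters}
\label{app:filters}

We use Vi\`ete's formula $\prod_{j\geq1}\cos(2^{-j}y)=\sinc y$ and the bound $|b|\leq1$.

Expanding the sine and cosine gives
\[
h(\lambda)=\Bigl(\frac{1+\rme^{-\rmi\lambda}}2\Bigr)^M\,2^{-\nu}\rme^{-\rmi\lambda L}\bigl[(1+\rme^{\rmi\lambda/2})^\nu+(1-\rme^{\rmi\lambda/2})^\nu\bigr].
\]
The odd powers of $\rme^{\rmi\lambda/2}$ cancel, so $h(\lambda)=\E\,\rme^{-\rmi\lambda Y}$ for a random variable $Y$ in $\{0,\dots,M+L\}$. Thus $\sqrt2\,\varphi_h$ is the density of $\sum_{j\geq1}2^{-j}Y_j$, for independent copies $Y_j$ of $Y$, and $\psi_h$ is a real combination of the functions $\varphi_h(2\,\cdot-k)$, $1-M-L\leq k\leq1$. The same holds for $g$, in which the factor of degree $L$ has its coefficients reversed. Hence the four wavelets are real and compactly supported, and $\psi$ is supported in an interval of length $M+L$.

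\subsection{Proof of Lemma~\ref{lem:psi}}

Put
\[
B(\lambda)=\overline{b(\lambda/2+\pi)}\,\prod_{j\geq2}b(2^{-j}\lambda),\qquad S(\lambda)=|\sin(\lambda/4)\sinc(\lambda/4)|^M\leq C\omega(\lambda).
\]
In $\hat\psi_h$, the phases that come from the factor $\rme^{\rmi\lambda/4}$ of $h$ multiply to $\rme^{-\rmi\pi/4}$. So $\hat\psi_h=U\rme^{-\rmi\pi/4}B$ and $\hat\psi_g=U\rme^{\rmi\pi/4}\overline B$, with a common factor $U$ of modulus $S/2$. Therefore $\hat\psi_h+\rmi\hat\psi_g=U\rme^{-\rmi\pi/4}(B-\overline B)$, which is a form of Theorem~2 of \citet{ACGR20}. It follows that
\begin{equation}\label{eq:imB}
\kappa_L|\hat\psi|^2=S^2(\im B)^2,\qquad
\kappa_L\bigl(|\hat\psi(\lambda)|^2+|\hat\psi(-\lambda)|^2\bigr)=4|\hat\psi_h(\lambda)|^2=S(\lambda)^2|B(\lambda)|^2 .
\end{equation}
The second identity is the parallelogram law, as $\psi_h$ and $\psi_g$ are real. It gives the formula for $K$.

\textit{Lower bound on $\kappa_L$.} Keeping one term in each factor of $B$,
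\begin{equation}\label{eq:F}
|B|^2\geq F^{2\nu},\qquad F(\lambda)=\sin(\lambda/8+\pi/4)\sinc(\lambda/8).
\end{equation}
Since $F(2\pi)^2=8/\pi^2>4/5$ and $S(2\pi)>0$, integration over a fixed neighborhood of $2\pi$ gives $\kappa_L=\int_0^\infty S^2|B|^2\geq C^{-1}(4/5)^\nu$.

\textit{Upper bound outside $J$.} We claim that
\begin{equation}\label{eq:off}
(\im B(\lambda))^2\leq9\,(3/4)^\nu\qquad\text{for }\lambda\notin J.
\end{equation}
If $2\pi/3\leq|y|\leq4\pi/3$, then $|b(y)|^2\leq2(3/4)^\nu$. The product $B(\lambda)$ has such a factor when $|\lambda|\leq2\pi/3$, with $y=\lambda/2+\pi$, and when $|\lambda|\geq8\pi/3$, with $y=2^{-j}\lambda$ for some $j\geq2$. It remains to consider $-\lambda\in J$. Then $|\lambda/2+\pi|\leq2\pi/3$ and $|2^{-j}\lambda|\leq2^{2-j}\cdot2\pi/3$. We have $|\im b(y)|\leq|y/4|^\nu$, and $|\im(zz')|\leq|\im z|+|\im z'|$ in the unit disk. Hence $|\im B(\lambda)|\leq3(\pi/6)^\nu$, and \eqref{eq:off} follows. Dividing by $\kappa_L$ gives \eqref{eq:band}.

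\textit{Properties of $K$.} By \eqref{eq:band} and $\int|\hat\psi|^2=1$,
\[
K(\delta)\leq\max_{\lambda\in J}\lambda^{-\delta}+C\int_\R|\lambda|^{-\delta}\omega(\lambda)^2\,\rmd\lambda,
\]
which is locally bounded for $|\delta|<2M-1$. By the Cauchy--Schwarz inequality, $1/K(\delta)\leq K(-\delta)$. Finally $|\log y|\leq y^{1/2}+y^{-1/2}$ gives $|K'(\delta)|\leq K(\delta-\frac12)+K(\delta+\frac12)$, and $M+\frac12<2M-1$. \qed

\subsection{Proof of Lemma~\ref{lem:phi}}

In the same way, $\sqrt2\,\hat\varphi_h=VP$ and $\sqrt2\,\hat\varphi_g=V\overline P$, where $|V(\lambda)|=|\sinc(\lambda/2)|^M$ and $P(\lambda)=\rme^{\rmi\lambda/4}\prod_{j\geq1}b(2^{-j}\lambda)$. For both values of $\chi$ this gives
\[
|\hat\varphi|^2=|V|^2\bigl(|P|^2+\chi\im(P^2)\bigr)\leq2|V|^2 .
\]
Since $|b(y)-\cos^\nu(y/4)|\leq y^2$ and all factors lie in the unit disk, $P(\lambda)=\rme^{\rmi\lambda/4}\sinc^\nu(\lambda/4)+O(\lambda^2)$. Together with $|V(\lambda)|^2=1+O(\lambda^2)$, this gives the first expansion. The second follows from $0\leq1-\sinc^{2\nu}y\leq\nu y^2/3$. \qed

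\section{Behavior of the wavelet covariance}
\label{app:cov}

We prove Proposition~\ref{prop:cov}. As in \citet{MRT07}, the transfer function is split into a main term and an aliasing term. We have $\bW_{j,k}=\sum_tc(t-2^jk)\bX(t)$, where $c$ has finite support and, by Plancherel's formula,
\[
c(t)=\frac{2^{j/2}}{2\pi}\int_\R\hat\varphi(\lambda)\,\overline{\hat\psi(2^j\lambda)}\,\rme^{-\rmi t\lambda}\,\rmd\lambda .
\]
Folding the integral onto $[-\pi,\pi]$ shows that
\begin{equation}\label{eq:T}
\sum_tc(t)\rme^{\rmi t\lambda}=2^{j/2}\,T_j(2^j\lambda),\qquad T_j(\xi)=\sum_{q\in\Z}\hat\varphi(2^{-j}\xi+2q\pi)\,\overline{\hat\psi(\xi+2^{j+1}q\pi)} .
\end{equation}
Let $j\geq2$, $|\xi|\leq2^j\pi$ and $q\neq0$. The first factor is $O(|2^{-j}\xi|^M)$ by Lemma~\ref{lem:phi}. The argument of the second has modulus at least $2^j\pi|q|\geq4\pi$, so this factor is $O(2^{-jM}|q|^{-M})$ by \eqref{eq:band}. Hence
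\begin{equation}\label{eq:alias}
T_j(\xi)=\hat\varphi(2^{-j}\xi)\,\overline{\hat\psi(\xi)}+O\bigl(2^{-2jM}|\xi|^M\bigr).
\end{equation}
In particular $T_j$ vanishes to order $M$ at the origin, and \eqref{eq:spectral} applies.

Fix $\ell,m$ and let $\delta=d^0_\ell+d^0_m$, so that $\max(-1,\beta+1-M)<\delta<M$. Let $\vartheta(\xi)$ be $\Theta^0_{\ell,m}$ for $\xi>0$ and its conjugate for $\xi<0$, and extend $f^S_{\ell,m}$ by conjugation as well. Then
\[
2^{-j\delta}\cov(\bW_{j,k})_{\ell,m}=\int_{|\xi|<2^j\pi}\vartheta(\xi)\,f^S_{\ell,m}(2^{-j}\xi)\,|\xi|^{-\delta}\,|T_j(\xi)|^2\,\rmd\xi .
\]
In $L^2(|\xi|^{-\delta}\rmd\xi)$ on this interval, the main term of \eqref{eq:alias} has squared norm at most $2K(\delta)\leq C$. The remainder has squared norm $O(2^{-j(2M+\delta-1)})$. As $2M+\delta-1>2+\beta$, its norm is $O(2^{-j\beta}+2^{-2j})$. Since $f^S_{\ell,m}$ is bounded, the Cauchy--Schwarz inequality gives
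\begin{equation}\label{eq:cov}
2^{-j\delta}\cov(\bW_{j,k})_{\ell,m}=\int_\R\vartheta(\xi)\,\Phi(2^{-j}\xi)\,|\xi|^{-\delta}|\hat\psi(\xi)|^2\,\rmd\xi+O(2^{-j\beta}+2^{-2j}),
\end{equation}
where $\Phi=f^S_{\ell,m}|\hat\varphi|^2$ on $(-\pi,\pi)$ and $\Phi=0$ elsewhere.

Define $\tilde G_{\ell,m}$ as the integral in \eqref{eq:cov} with $\Phi$ replaced by $1$. We have
\begin{equation}\label{eq:Phi}
|\Phi(\lambda)-1|\leq C\bigl(|\lambda|^\beta+L\lambda^2+\chi|\lambda|\bigr)\qquad\text{for all }\lambda\in\R,
\end{equation}
by \ref{M2} and Lemma~\ref{lem:phi} if $|\lambda|<\pi$, and trivially otherwise. So the integral in \eqref{eq:cov} differs from $\tilde G_{\ell,m}$ by at most
\[
C\bigl(2^{-j\beta}K(\delta-\beta)+L2^{-2j}K(\delta-2)+\chi2^{-j}K(\delta-1)\bigr)\leq Ce_j,
\]
because the three arguments of $K$ lie in $(1-2M,M)$.

Only negative frequencies contribute to $\tilde\bG-\bG^0$, which is therefore $O(\theta^L)$ by \eqref{eq:band}. Finally, $\tilde\bG$ is an average of the matrices $\bLambda(|\xi|)\bTheta^0\bLambda(|\xi|)$ and their conjugates under $|\hat\psi(\xi)|^2\rmd\xi$. It thus lies between $\lambda_{\min}(\bTheta^0)$ and $\lambda_{\max}(\bTheta^0)$ times $\Diag(K(2d^0_1),\dots,K(2d^0_p))$, and Lemma~\ref{lem:psi} concludes. \qed

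\section{Behavior of the estimators}
\label{app:est}

\subsection{Proof of Lemma~\ref{lem:stab}}
\label{app:stab}

Let $Q(\bH,\bx)\leq Q(\bG,0)$ and $r=\max\{\varrho(\bSigma_0,\bG),\varrho(\bSigma_1,\bG)\}$. The congruence by $\bGamma_u(\bx)$ maps $(\bSigma_0,\bSigma_1)$ to $(\bSigma_u,\bSigma_{u+1})$. Hence
\begin{equation}\label{eq:chain}
\varrho(\bSigma_u,\bSigma_{u+1})=\varrho(\bSigma_0,\bSigma_1)\leq2r,\qquad\text{and so}\qquad\varrho(\bSigma_u,\bG)\leq(2u+1)\,r .
\end{equation}
Write $\bB_u=\bG^{-1/2}\bA_u\bG^{-1/2}$ and $\bG^{1/2}\bSigma_u^{-1}\bG^{1/2}=\rme^{\bZ_u}$ with $\bZ_u$ Hermitian, so that $\|\bZ_u\|=\varrho(\bSigma_u,\bG)$. The term of index $u$ in $Q(\bH,\bx)-Q(\bG,0)$ is $w_u[\tr(\bB_u(\rme^{\bZ_u}-\Id))-\tr\bZ_u]$. Thus
\begin{equation}\label{eq:basic}
0\geq\sum_uw_u\tr\bigl(\bB_u(\rme^{\bZ_u}-\Id-\bZ_u)\bigr)+\sum_uw_u\tr\bigl((\bB_u-\Id)\bZ_u\bigr).
\end{equation}
By \eqref{eq:chain}, the second sum is at least $-pr\sum_u(2u+1)w_u\varepsilon_u=-w_1r\eta/8$.

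For real $y$ we have $\rme^y-1-y\geq y^2/(2+|y|)$. This is clear for $y\geq0$, and for $y<0$ it is the inequality $\tanh(|y|/2)\leq|y|/2$. Each term of the first sum is therefore the trace of a product of two nonnegative matrices, and is nonnegative. Keep only an index $u\in\{0,1\}$ with $\|\bZ_u\|=r$. For this index $\varepsilon_u\leq\eta/8\leq1/4$, so $\bB_u\succeq\Id/2$. We obtain
\[
\frac{w_1}2\,\frac{r^2}{2+r}\leq\frac{w_1r\eta}8,\qquad\text{hence}\qquad r\leq\frac\eta4\,(2+r)\leq\frac\eta2+\frac r2 .
\]
So $\varrho(\bH,\bG)\leq r\leq\eta$. The diagonal entries of $\bSigma_1$ and $\bSigma_0$ have ratios $4^{x_\ell}$, so \eqref{eq:chain} gives $4^{|x_\ell|}\leq\rme^{2\eta}$, which is the bound on $\bx$. The two bounds define a compact set, on which $Q$ is continuous and which contains $\{Q\leq Q(\bG,0)\}$. Hence the minimum is attained. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
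\label{app:main}

For $j=j_0+u$ put
\[
w_u=\frac{n_j}n,\qquad\bA_u=\frac1{n_j}\,\bGamma_j(\bd^0)^{-1}\bI(j)\bGamma_j(\bd^0)^{-1}.
\]
In the variables $\bx=\bd-\bd^0$ and $\bH=\bGamma_{j_0}(\bx)\bG\bGamma_{j_0}(\bx)$, the criterion $\mathcal L(\bG,\bd)$ equals $Q(\bH,\bx)$ plus a constant. We apply Lemma~\ref{lem:stab} with the reference matrix $\tilde\bG$.

Since $r_N\to0$, we have $j_0\to\infty$. By Proposition~\ref{prop:cov} and the definition of $v_N$,
\[
\E\,\varepsilon_u\leq C\bigl(e_{j_0}+(v_N/n_j)^{1/2}\bigr).
\]
We have $n_j\leq2^{-j}N$, and $n_{j_0+1}\geq2^{-j_0-2}N$ for large $N$ because $N^{-1}2^{j_0}L\to0$. Hence
\begin{equation}\label{eq:weights}
\frac{w_u}{w_1}\leq4\cdot2^{-u},\qquad\frac{w_u}{w_1}\,n_j^{-1/2}\leq4\cdot2^{-u/2}\,(2^{j_0}/N)^{1/2}.
\end{equation}
Summing over $u$ gives $\E\,\eta\leq Cr_N$. So $\eta=O_\P(r_N)$, and $\eta\leq2$ with probability tending to one. On this event $\bI(j_0)\succ0$, so minimizing $R$ amounts to minimizing $\mathcal L$. By Lemma~\ref{lem:stab} a minimizer exists, and every minimizer satisfies
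\[
\hat\bx=\hat\bd-\bd^0=O_\P(r_N),\qquad\|\hat\bH-\tilde\bG\|\leq(\rme^\eta-1)\|\tilde\bG\|=O_\P(r_N).
\]
This proves the first assertion.

Next, $\hat G_{\ell,m}=2^{-j_0(\hat x_\ell+\hat x_m)}\hat H_{\ell,m}$. Passing to subsequences, we may assume that $j_0r_N$ is bounded or tends to infinity. In the first case, $2^{-j_0(\hat x_\ell+\hat x_m)}=1+O_\P(j_0r_N)$. In the second case the announced bound diverges, and Appendix~\ref{app:div} shows that $\hat\bG=O_\P(1)$. In both cases $\hat\bG-\tilde\bG=O_\P(j_0r_N)$, and $\tilde\bG-\bG^0=O(\theta^L)$ gives the bound on $\hat\bG$. Finally, by Lemma~\ref{lem:psi}, $K(\hat d_\ell+\hat d_m)=K(d^0_\ell+d^0_m)+O_\P(r_N)$ and $K(d^0_\ell+d^0_m)\geq C^{-1}$. The bound on $\hat\bTheta$ follows. \qed

\subsection{The case of a diverging bound}
\label{app:div}

This case carries no information on convergence. We include it because \eqref{eq:tuning} does not exclude it. Suppose that $j_0r_N\to\infty$. All terms of $r_N$ except $L2^{-2j_0}$ are $O(1/j_0)$, hence $o(L2^{-2j_0})$, and $L\to\infty$. It suffices to show that all $\hat x_\ell$ are positive with probability tending to one, since then $|\hat G_{\ell,m}|\leq|\hat H_{\ell,m}|$.

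On $J$, the term kept in each factor in \eqref{eq:F} is the larger one, so
\[
|B|^2\leq2F^{2\nu}\prod_{j\geq2}\bigl(1+\tan^2(2^{-j-2}\lambda)\bigr)\leq CF^{2\nu}.
\]
By \eqref{eq:imB}, $|\hat\psi|^2\leq CF^{2\nu}/\int_JF^{2\nu}$ on $J$. As a product of positive sines and cosines, $F$ is strictly log-concave on $J$. So $|\hat\psi|^2\rmd\lambda$ converges weakly to the point mass at the unique maximizer $\lambda_*$ of $F$ on $J$. Put $\gamma=\nu\,2^{-2j_0}\lambda_*^2/48\asymp r_N$. By Lemma~\ref{lem:phi}, $\Phi(2^{-j}\xi)=1-\nu2^{-2j}\xi^2/48+o(\gamma)$ uniformly in $\xi\in J$ and $j\geq j_0$. Outside $J$, the contribution of $\Phi-1$ to \eqref{eq:cov} is $O(\theta^Le_j)=o(\gamma)$ by \eqref{eq:band} and \eqref{eq:Phi}. Hence, uniformly in $u$,
\[
\E\,\bA_u=(1-\gamma4^{-u})\,\tilde\bG+o(\gamma).
\]

Let $y_u=y_0+\tau u$ be the least squares line of $u\mapsto-\gamma4^{-u}$ with weights $w_u$, and let $z_u=-\gamma4^{-u}-y_u$ be the residuals. By \eqref{eq:weights},
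\[
\tau=\gamma\,\frac{\sum_{u<u'}w_uw_{u'}(u'-u)(4^{-u}-4^{-u'})}{\sum_{u<u'}w_uw_{u'}(u'-u)^2}\in[\gamma/C,\gamma],\qquad|y_0|\leq C\gamma .
\]
Thus $\rme^{-y_u}\leq C$ and $\rme^{-y_u}(1-\gamma4^{-u})=1+z_u+O((1+u)^2\gamma^2)$. Replace $\bA_u$ by $\rme^{-y_u}\bA_u$. This replaces each $\hat x_\ell$ by $\hat x_\ell-\tau/(2\log2)$.

In \eqref{eq:basic}, $\tr\bZ_u$ is an affine function of $u$, so $\sum_uw_uz_u\tr\bZ_u=0$. As soon as $|z_0|,|z_1|\leq1/4$, the proof of Lemma~\ref{lem:stab} therefore remains valid with $\varepsilon_u=\|\bB_u-(1+z_u)\Id\|$. With this definition, the estimates above and \eqref{eq:weights} give $\E\,\eta=o(\gamma)$. Hence $\hat x_\ell=\tau/(2\log2)+o_\P(\gamma)$, which is positive with probability tending to one. \qed

\section{Gaussian processes and counterexamples}
\label{app:ex}

\subsection{Proof of Proposition~\ref{prop:gauss}}

From the length of the support, $|\hat\psi|^2\leq\|\psi\|_1^2\leq(M+L)\|\psi\|_2^2\leq CL$. With \eqref{eq:band} and \eqref{eq:alias}, this gives $|T_j|^2\leq CL\,\omega^2$ on $[-2^j\pi,2^j\pi]$. For any finite sequence $(\alpha_k)$, \eqref{eq:spectral} then yields
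\[
\E\Bigl|\sum_k\alpha_k2^{-jd^0_\ell}W_{j,k}(\ell)\Bigr|^2\leq CL\int_\R\Bigl|\sum_k\alpha_k\rme^{\rmi k\xi}\Bigr|^2|\xi|^{-2d^0_\ell}\omega(\xi)^2\,\rmd\xi\leq CL\sum_k|\alpha_k|^2,
\]
since $|\xi|^{-2d^0_\ell}\omega(\xi)^2$ has a bounded $2\pi$-periodization. Let $\bV$ be the covariance matrix of the real Gaussian vector formed by the real and imaginary parts of all the $2^{-jd^0_\ell}W_{j,k}(\ell)$ at scale $j$. Then $\|\bV\|\leq CL$, and $\tr\bV\leq Cn_j$ by Proposition~\ref{prop:cov}. The real and imaginary parts of $2^{-j(d^0_\ell+d^0_m)}I_{\ell,m}(j)$ are quadratic forms of norm at most one in this vector. Each has variance at most $2\tr(\bV^2)\leq CLn_j$. \qed

\subsection{Proof of Proposition~\ref{prop:counter}}

Under \eqref{eq:choice} we have $L\asymp2^{j_0\beta/M}$ and $(2^{j_0}/N)^{1/2}\asymp2^{-j_0\beta}$. In both cases $M>\beta+1$, so \eqref{eq:tuning} holds.

\textit{The printed variance condition.} On $J$, $|B(\lambda)|^2\leq|b(\lambda/4)|^2\leq2\cos^{2\nu}(\pi/24)$. With \eqref{eq:imB} and \eqref{eq:off}, we get $\kappa_L|\hat\psi|^2\leq C\rme^{-cL}\omega^2$ on $\R$ for some $c>0$. By \eqref{eq:T}, $\kappa_L|T_j|^2\leq C\rme^{-cL}$ for all $j\geq0$. For a centered stationary Gaussian process, or a mixture of two, the unnormalized coefficients thus have fourth moment at most $C4^j\rme^{-2cL}$. If $n_j\geq1$, the unnormalized scalogram satisfies
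\[
\var(I(j))/n_j\leq Cn_j4^j\rme^{-2cL}\leq CN^2\rme^{-2cL}.
\]
This is bounded, since $L$ grows like a power of $N$. The condition follows whenever $d^0\geq0$.

\textit{(a)} Let $Y$ and $Y'$ be centered stationary Gaussian processes with spectral densities $1$ and $|\lambda|^{-1/2}$. Let $X$ be $Y$ or $Y'$ according to one independent toss of a fair coin. Its spectral density is $\frac12|\lambda|^{-1/2}(1+|\lambda|^{1/2})$, so \ref{M1}, \ref{M2} and \ref{Ca} hold with $d^0=1/4$. By Theorem~\ref{thm:main} and Proposition~\ref{prop:gauss}, the estimator computed from $Y$ tends to $0$ in probability. Since $X=Y$ with probability $1/2$, the estimator computed from $X$ does not tend to $1/4$.

\textit{(b)} Take $M>\beta+1$ with $\beta(1-1/(2M))>1$, and assume without loss of generality that $f\equiv1$. Then $s_N$ and $(L2^{j_0}/N)^{1/2}$ are $o(2^{-j_0})$. We have $v_N=O(L)$, by Proposition~\ref{prop:gauss} or by Condition~(C). By Lemma~\ref{lem:phi}, $\Phi(\lambda)=1+\lambda/2+O(L\lambda^2)$ on $\R$. So \eqref{eq:cov} and Chebyshev's inequality give, for $u=0,1$,
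\[
A_u=1+2^{-j_0-u-1}\mu_L+o_\P(2^{-j_0}),\qquad\mu_L=\int_\R\xi\,|\hat\psi(\xi)|^2\,\rmd\xi .
\]
By \eqref{eq:band}, $2\leq\mu_L\leq9$ for large $L$. With $p=1$ and two scales, $Q$ is minimal when $\Sigma_0=A_0$ and $\Sigma_1=A_1$, that is, $4^{\hat d}=A_1/A_0$. Hence
\[
2^{j_0}\,\hat d=-\frac{\mu_L}{8\log2}+o_\P(1),
\]
and $2/(8\log2)>1/3$. \qed

\end{document}
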